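\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=0.95in]{geometry}
\usepackage{enumitem,microtype,booktabs}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cA}{\mathcal A}

\title{Robust Dedicated Actuator Placement with an\\
Additive Error Independent of the Failure Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
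\begin{document}
\maketitle

\begin{abstract}
We consider the fewest dedicated actuators that keep an $n$-state
structured linear system structurally controllable when any $k$ of them
may fail. Efficient exact algorithms are known when both $k$ and the
state matching deficiency $d$ are small. We ask whether, when only $d$ is
small, the number of actuators installed beyond the optimum has to grow
with $k$. It does not. For every state digraph with $d\ge1$ and every $k$,
a deterministic $n^{O(d)}$-time algorithm finds a robust placement of size
at most $\OPT+d(5^{d-1}+1)$ or certifies infeasibility. The proof splits
the hyperplanes of the dual matching matroid into cells of bounded
overlap, indexed by important separators, and rounds a linear program
cell by cell. The exponential dependence on $d$ is necessary: for every
sufficiently large fixed $d$, additive error $2^{d/200}$ is NP-hard to
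achieve, even on connected bidirected networks. Exact optimization is
polynomial for $d\le2$ and NP-hard for each fixed $d\ge3$. Under the
Exponential Time Hypothesis, feasibility cannot be decided in
$f(d)n^{o(d)}$ time. These statements concern unit costs with all
actuators vulnerable. The algorithm extends to safe locations at unit
cost, and to an approximation scheme for nonnegative costs when $d$ is
fixed and all actuators are vulnerable.
\end{abstract}

\section{Introduction}
Structural controllability decides from the zero pattern of a linear
system whether almost all of its realizations are
controllable~\cite{Lin}. A smallest set of dedicated actuators with this
property can be computed in polynomial time~\cite{PKA}. If the property
must survive the failure of any $k$ actuators, further ones have to be
installed, and choosing them is a hard covering problem.

Wang and Dong~\cite{WD} separate this problem into two parts. Every
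source component of the state graph must keep an actuator, and the
surviving actuators must span the \emph{dual matching matroid}. The rank
$d$ of this matroid is the deficiency of a maximum state matching. For
unit costs and $k=1$ they obtain a $3/2$-approximation. For general $k$
they compute an optimum in $2^{O((d+k)^4)}$ times polynomial time, and
they leave open the complexity when only $d$ is bounded.

The two parameters have different origins. The deficiency belongs to the
network, whereas the failure budget is set by the designer and may be
large. For large $k$, a spanning set that tolerates $k$ failures can be
built from $k+1$ independent layers~\cite{BFGL}. Adding what the source
components still need gives at most $\OPT+(k+1)d$ actuators. The question
of this paper is whether such a growing surplus is necessary:
\emph{at fixed deficiency, can an efficient algorithm stay within a
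constant number of actuators of the optimum, however many failures are
allowed?}

We show that it can, and that the best constant is $2^{\Theta(d)}$ unless
$\mathrm P=\mathrm{NP}$. Table~\ref{tab:results} lists the results. For
$d\ge1$ we write
\[
 \Delta=5^{d-1}+1 .
\]

\begin{enumerate}[leftmargin=*]
\item Let all locations be vulnerable. For nonnegative costs we find, in
polynomial time for fixed $d$, a placement that costs no more than the
optimum and becomes $k$-robust after at most $d\Delta$ additions
(Theorem~\ref{thm:additive}). The error does not depend on $k$, on $n$,
or on the number of source components. The main step is a decomposition
of all hyperplanes into cells, few of which contain any given state
(Theorem~\ref{thm:cells}). Bounded rank alone does not explain the
result, since the same linear program has an unbounded additive gap on
rational matroids of rank three (Example~\ref{ex:grid}).

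\item With all locations vulnerable, the error can be removed for
$d\le2$, and removing it is NP-hard for every fixed $d\ge3$
(Theorem~\ref{thm:threshold}). This settles exact optimization
parameterized by $d$ alone in that model. Under the Exponential Time
Hypothesis (ETH), the exponent of our running time has the right order
(Proposition~\ref{prop:eth}).

\item For every sufficiently large fixed $d$, additive error $2^{d/200}$
is NP-hard to achieve, already for unit costs on connected bidirected
networks (Theorem~\ref{thm:gap}). The reduction uses blocks of states in
which any selection far from both empty and full overloads some
hyperplane by an amount exponential in $d$.
\end{enumerate}

\begin{table}[htbp]
\centering\small
\caption{Results for an arbitrary failure budget $k$, given in the input.
The algorithms are deterministic and apply to all state digraphs. The
first three rows assume $d\ge1$, and $\ell$ is the cost encoding length.}
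\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Model & Guarantee & Complexity\\
\midrule
Unit cost, all vulnerable & $\OPT+d\Delta$ & $n^{O(d)}$\\
Unit cost, mixed failures & $\OPT+d(\Delta+2)$ & $n^{O(d)}$\\
Weighted, all vulnerable & $(1+\varepsilon)\OPT$ &
 $n^{O(d\Delta/\varepsilon)}\poly(\ell)$\\
Weighted, all vulnerable, $d\le2$ & $\OPT$ & $\poly(n,\ell)$\\
\midrule
Unit cost, all vulnerable, fixed $d\ge3$ & $\OPT$ & NP-hard\\
Unit cost, all vulnerable, large fixed $d$ & $\OPT+2^{d/200}$ & NP-hard\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Bentert et al.~\cite{BFGL} introduced fault-tolerant matroid bases. They
solve rank at most two in polynomial time and prove NP-hardness for
rational matroids of each rank at least three. Their hard instances are
planar point sets, which need not come from a state graph, and their
problem has no source requirements. Kundu, Nandi, and
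Saurabh~\cite{KNS} extend fixed-parameter tractability in rank and
failure budget to weights and safe elements. They also observe
NP-hardness for gammoids of unbounded rank. For graphic matroids, linear
programming gives an additive error linear in the rank~\cite{GGTW}.
General methods for multicover in bounded VC dimension give
multiplicative guarantees~\cite{CCH}. We know of no earlier additive
guarantee for actuator placement that is independent of both $k$ and $n$.

Several of our tools are standard. Important separators are due to
Marx~\cite{Marx}. The branching argument that counts them goes back to
Chen, Liu, and Lu~\cite{CLL}, and its weighted form appears in
Lokshtanov and Marx~\cite{LM}. Our rounding follows Beck and
Fiala~\cite{BF}, with exact side constraints handled as in Kir\'aly, Lau,
and Singh~\cite{KLS}. Charikar, Newman, and Nikolov~\cite{CNN} prove
hardness of discrepancy by combining a gap problem with a set system of
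large discrepancy, and tensor powers are a known source of such
systems~\cite{MNT}. The new ingredients are the cell decomposition, which
turns the separator count into a rounding bound, and a one-sided gap
construction that can be realized by a network of fixed deficiency.

Section~\ref{sec:model} describes the model. Section~\ref{sec:cells}
decomposes the hyperplanes, and Section~\ref{sec:algorithm} gives the
algorithm. Sections~\ref{sec:exact} and~\ref{sec:gap} treat exact
optimization and the additive lower bound.

\section{System model and graph characterization}\label{sec:model}
\subsection{Placements and the dual matching matroid}
Let $E=\{1,\ldots,n\}$ index the states. A placement $P\subseteq E$
defines the system
\[
 \dot\xi(t)=A\xi(t)+\sum_{p\in P}b_pu_p(t)\mathbf e_p ,
\]
where $\mathbf e_p$ is a coordinate vector. The coefficients $b_p$, and
the entries of $A$ in a prescribed pattern, are independent parameters.
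All other entries of $A$ are zero. The system is structurally
controllable if it is controllable for some values of the parameters.

A set $V\subseteq E$ of locations is vulnerable, and the others are safe.
Unless stated otherwise, $V=E$. The placement $P$ is \emph{$k$-robust} if
$P\setminus F$ is structurally controllable whenever
$F\subseteq P\cap V$ and $|F|\le k$. We may assume $k\le n$. Each location
$e$ has a rational cost $w_e\ge0$, and $\OPT$ is the least cost of a
$k$-robust placement. For a vector $x$ we write $x(X)=\sum_{e\in X}x_e$.

The state graph has an arc $j\to i$ for each free entry $A_{ij}$. It is
\emph{bidirected} if the reverse of every arc is also present. Let
$S_1,\ldots,S_s$ be its source strongly connected components. The state
bipartite graph joins the left copy of $j$ to the right copy of $i$ for
each arc $j\to i$. The matchable sets of right copies form a transversal
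matroid on $E$. Its dual is the \emph{dual matching matroid} $M$, whose
rank $d$ is $n$ minus the size of a maximum matching. We write $\rk$ and
$\cl$ for rank and closure in $M$. A hyperplane is a flat of rank $d-1$.
See~\cite{Oxley} for other matroid terms.

A set spans $M$ exactly when no hyperplane contains it. The
characterization of Wang and Dong can therefore be stated as follows.

\begin{proposition}[{\cite[Proposition~2.2]{WD}}]\label{prop:control}
A placement $P$ is $k$-robust if and only if each source component $S_i$,
and each complement $E\setminus H$ of a hyperplane $H$ of $M$, contains a
safe member of $P$ or at least $k+1$ members of $P$.
\end{proposition}

\subsection{From matchings to linkages}
Fix a maximum matching of the state bipartite graph, and let $B$ be the
set of the $d$ states whose right copies are unmatched. We call them
\emph{sinks}. The \emph{linkage digraph} $D$ has vertex set $E$. For each
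$v\notin B$, take the left vertex matched to $v$, and draw an arc from $v$
to each of its other right neighbors. All paths below are directed paths
of $D$, possibly of length zero.

The matched left vertices already present the transversal matroid. The
duality theorem of Ingleton and Piff then gives the following
description; see also~\cite[Section~2.4]{Oxley}.

\begin{lemma}[\cite{IP}]\label{lem:linkage}
For $X\subseteq E$, $\rk(X)$ is the maximum number of vertex-disjoint
paths from $X$ to $B$.
\end{lemma}

The \emph{shadow} $\sh(R)$ of $R\subseteq E$ is the set of states $v$ such
that every path from $v$ to $B$ meets $R$. It contains $R$ and all loops
of $M$. By Menger's theorem,
\begin{equation}\label{eq:menger}
 \rk(X)=\min\{|R|:X\subseteq\sh(R)\}.
\end{equation}
If $R\subseteq\sh(R')$, then $\sh(R)\subseteq\sh(R')$. Hence $R$ and
$\sh(R)$ have equal rank, and $\sh(R)\subseteq\cl(R)$. Writing $N^+(u)$
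for the out-neighbors of $u$ in $D$, we also have
\begin{equation}\label{eq:push}
 u\in\sh(R)\setminus R
 \quad\Longrightarrow\quad
 u\notin B\ \text{ and }\ N^+(u)\subseteq\sh(R),
\end{equation}
since otherwise $u$ would have a path to $B$ avoiding $R$.

\subsection{Hub networks}
One family of networks supplies our running example and all of our
hardness results. Fix $d\ge2$, a set $B$ of $d$ sinks, a set $\Omega$ of
at least $d-1$ \emph{hubs}, and a set $\cA$ of \emph{items}. Each item $a$
has a nonempty hub set $\Omega_a\subseteq\Omega$, and different items may
have the same hub set. Let $D_0$ be the digraph on
$U=B\cup\Omega\cup\cA$ with arcs from every item to its hubs and from
every hub to every sink.

The \emph{hub network} has the states in $U$ and one \emph{connector}
$v'$ for each $v\in U\setminus B$. The connector $v'$ is joined in both
directions to $v$ and to each out-neighbor of $v$ in $D_0$. There are no
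other arcs. For $R\subseteq U$ and $Y\subseteq\cA$ put
\[
 \cA[R]=\{a\in\cA:\Omega_a\subseteq R\},\qquad
 \lambda(Y)=\max_{R\subseteq\Omega,\ |R|=d-1}|Y\cap\cA[R]| .
\]

\begin{lemma}\label{lem:hub}
A hub network is connected and bidirected and has deficiency $d$. With
all locations vulnerable, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A placement $P$ is $k$-robust if and only if
$|(P\cap U)\setminus(R\cup\cA[R])|\ge k+1$ for all $R\subseteq U$ with
$|R|\le d-1$.
\item Every $k$-robust $P$ satisfies $|P|\ge k+1+\lambda(P\cap\cA)$.
\item For $Y\subseteq\cA$, the placement $Y\cup\Omega\cup B$ is
$k$-robust if and only if $|Y|+|\Omega|-\lambda(Y)\ge k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every item is linked through its connector to a hub, and every hub to all
sinks, so the network is connected. Match the left copy of $v'$ to the
right copy of $v$, and the left copy of $v$ to the right copy of $v'$.
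Every edge of the state bipartite graph has a copy of a connector as an
end, and the matching has one edge for each such copy. It is therefore
maximum, and it misses exactly the right copies of $B$.

The resulting linkage digraph is the disjoint union of $D_0$ and a
digraph on the connectors. Thus the connectors are loops. A set
$R\subseteq U$ with fewer than $d$ elements misses a sink, so
$\sh(R)\cap U=R\cup\cA[R]$. By~\eqref{eq:menger}, the nonspanning subsets
of $U$ are the subsets of these shadows. Proposition~\ref{prop:control}
gives (a), because the requirement of the only source component follows
from the case $R=\varnothing$.

For (b), apply (a) to a set $R$ attaining $\lambda(P\cap\cA)$. For (c),
the placement has $|Y|+|\Omega|+d$ elements, and the largest number of
them in a set $R\cup\cA[R]$ is $d-1+\lambda(Y)$.
\end{proof}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=Stealth,
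 v/.style={circle,draw,minimum size=7mm,inner sep=0pt},font=\small]
\node[v,fill=orange!25] (a1) at (-2,2.8) {$a_1$};
\node[v,fill=orange!25] (a2) at (-0.6,2.8) {$a_2$};
\node[v] (a3) at (1.2,2.8) {$a_3$};
\node[v,fill=blue!12] (h1) at (-2,1.4) {$h_1$};
\node[v,fill=blue!12] (h2) at (0,1.4) {$h_2$};
\node[v] (h3) at (2,1.4) {$h_3$};
\node[v] (s1) at (-2,0) {1};
\node[v] (s2) at (0,0) {2};
\node[v] (s3) at (2,0) {3};
\draw[->] (a1)--(h1);\draw[->] (a1)--(h2);
\draw[->] (a2)--(h1);\draw[->] (a2)--(h2);
\draw[->] (a3)--(h2);\draw[->] (a3)--(h3);
\foreach \i in {1,2,3}{\foreach \j in {1,2,3}{\draw[->] (h\i)--(s\j);}}
\node at (3.6,2.8) {items};
\node at (3.6,1.4) {hubs};
\node at (3.6,0) {sinks};
\end{tikzpicture}
\caption{Running example: the linkage digraph of a hub network with
$d=3$, connectors omitted. The shaded states and the connectors form the
hyperplane $\sh(\{h_1,h_2\})$.}
\label{fig:running}
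\end{figure}

\section{A sparse decomposition of the hyperplanes}\label{sec:cells}
A state can lie in many hyperplanes. In Figure~\ref{fig:running}, the hub
$h_2$ lies in a hyperplane with each of the other states. Rounding the
coordinate of $h_2$ would thus disturb many constraints at once. We avoid
this by cutting every hyperplane into a few pieces, shared between
hyperplanes, so that each state belongs to few pieces.

\subsection{Gates and cells}
A \emph{gate} is an independent set $R$ with $\sh(R)=\cl(R)$. In the
running example, $\{h_1,h_2\}$ is a gate. The set $\{a_1,a_2\}$ spans the
same hyperplane but is not a gate.

\begin{lemma}\label{lem:gates}
Every flat is the closure of a gate, and every subset of a gate is a gate.
\end{lemma}
\begin{proof}
For a flat $F$, equation~\eqref{eq:menger} gives a set $R$ with
$|R|=\rk(F)$ and $F\subseteq\sh(R)\subseteq\cl(R)$. Comparing ranks shows
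that $R$ is independent and that both inclusions are equalities.

Now let $R$ be a gate and $I\subseteq R$. Suppose that some $v\in\cl(I)$
has a path $Q$ to $B$ that avoids $I$. Since $v\in\sh(R)$, this path meets
$R$. Let $r\in R\setminus I$ be its first vertex in $R$.
By~\eqref{eq:push}, all earlier vertices of $Q$ lie in
$\sh(R)\setminus R$.

Choose disjoint paths $Q_u$ from the elements $u\in R$ to $B$. Every
vertex of $Q_u$ other than $u$ has a path to $B$ avoiding $R$, and so lies
outside $\sh(R)$. Hence the part of $Q$ before $r$ meets none of these
paths. Follow $Q$ to $r$ and continue along $Q_r$. Together with the
paths $Q_u$ for $u\in I$, this gives $|I|+1$ disjoint paths from
$I\cup\{v\}$ to $B$, contrary to $v\in\cl(I)$. Therefore
$\cl(I)=\sh(I)$.
\end{proof}

The \emph{cell} of a gate $I$ is
\[
 W_I=\cl(I)\setminus\bigcup_{u\in I}\cl(I\setminus\{u\}).
\]
It consists of the states spanned by $I$ but by no proper subset of $I$.
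In particular, $W_\varnothing$ is the set of loops. In
Figure~\ref{fig:running}, the shaded states split into the cells
$\{h_1\}$, $\{h_2\}$, and $W_{\{h_1,h_2\}}=\{a_1,a_2\}$. The hub $h_2$
lies in just one cell.

\subsection{Each state lies in few cells}
Assign to each gate the \emph{tolerance}
\[
 \tau_\varnothing=2,\qquad \tau_I=4^{|I|}\quad(I\ne\varnothing).
\]
Part (b) of the next theorem is the weighted count of important
separators~\cite{CLL,LM}, in the form that we need. We include a proof.

\begin{theorem}[Cell decomposition]\label{thm:cells}
Let $d\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every hyperplane $H$ is the disjoint union of the cells $W_I$,
$I\subseteq R$, where $R$ is a gate with closure $H$. Their tolerances
sum to $\Delta$.
\item Every state $v$ satisfies $\sum_{I:\,v\in W_I}1/\tau_I\le1/2$,
where the sum is over gates.
\end{enumerate}
\end{theorem}
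\begin{proof}
By Lemma~\ref{lem:gates}, a gate $R$ with closure $H$ exists, and all its
subsets are gates. Since $R$ is independent, each $v\in H$ is spanned by a
unique minimal subset of $R$. This gives the partition in (a). As
$|R|=d-1$, we have $\sum_{I\subseteq R}4^{|I|}=5^{d-1}$, and the empty set
contributes one more.

A loop lies only in $W_\varnothing$, so assume in (b) that $v$ is not a
loop. Fix an order on $E$ and, for each flat $F$, a gate $g(F)$ with
closure $F$. We encode each gate $I$ with $v\in W_I$ by a binary word.
Start with $F=\cl(\{v\})$ and with no state marked. While $g(F)$ has an
unmarked state, let $u$ be the first one and proceed as follows.
\begin{itemize}[leftmargin=*]
\item If $u\in I$, write $1$ and mark $u$.
\item If $u\notin I$, write $0$ and replace $F$ by $\cl(F\cup N^+(u))$.
\end{itemize}

We claim that $v\in F\subseteq\cl(I)$ throughout, and that each $0$
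increases the rank of $F$. When a $0$ is written,
$u\in\sh(I)\setminus I$. By~\eqref{eq:push}, $u$ is not a sink and
$N^+(u)\subseteq\sh(I)=\cl(I)$. Thus the inclusion persists. Since $g(F)$
is independent, some path from $u$ to $B$ meets $g(F)$ only in $u$. This
path has a second vertex, which belongs to $N^+(u)$ but not to
$\sh(g(F))=F$. So the rank increases.

The rank of $F$ starts at one and never exceeds $|I|$. Hence the word has
at most $|I|-1$ zeros. It has at most $|I|$ ones, because each marks a
new element of $I$. When the process stops, $g(F)$ is a subset of $I$
that spans $v$. As $v\in W_I$, this forces $g(F)=I$.

The bits written so far determine $F$ and the marked set. They therefore
determine whether the process has stopped and, if it has, the gate $I$.
Consequently the words of different gates are distinct, and none is a
prefix of another. Kraft's inequality gives
$\sum_I2^{-(2|I|-1)}\le1$, which is (b).
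\end{proof}

\section{An additive approximation for any number of failures}
\label{sec:algorithm}
Throughout this section $d\ge1$. When all locations are vulnerable,
Proposition~\ref{prop:control} gives the relaxation
\begin{equation}\label{eq:lp}
\begin{aligned}
 \text{minimize}\quad &\textstyle\sum_e w_ex_e\\
 \text{subject to}\quad
 &x(E\setminus H)\ge k+1 &&(H\text{ a hyperplane}),\\
 &x(S_i)\ge k+1 &&(1\le i\le s),\\
 &x\in[0,1]^E .
\end{aligned}
\end{equation}
It is feasible exactly when the all-one vector is feasible, that is, when
a $k$-robust placement exists. Ranks and shadows are computable in
polynomial time. By testing all sets of size at most $d-1$, we can list
the gates of these sizes, their cells, and all hyperplanes in $n^{O(d)}$
time. We first round a solution of~\eqref{eq:lp} with a bounded loss on
every hyperplane, and then repair that loss.

\subsection{Rounding without increasing the cost}
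\begin{lemma}\label{lem:round}
Given a rational vector $x\in[0,1]^E$, one can find a set $P_0$ such that
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\{e:x_e=1\}\subseteq P_0\subseteq\{e:x_e>0\}$ and
$w(P_0)\le\sum_ew_ex_e$;
\item $|P_0\cap S_i|\ge\lfloor x(S_i)\rfloor$ for every $i$;
\item $|P_0\setminus H|>x(E\setminus H)-\Delta-1$ for every
hyperplane $H$.
\end{enumerate}
The running time is $n^{O(d)}$ times a polynomial in the encoding lengths
of $x$ and $w$.
\end{lemma}
\begin{proof}
We maintain a vector $y$, initially $x$. A coordinate is \emph{fixed} once
it equals $0$ or $1$, and is \emph{free} until then. Initially all gates
of size at most $d-1$ are \emph{active}. While a free coordinate remains,
perform the following round. First deactivate each gate $I$ whose cell
has at most $\tau_I$ free coordinates. Then replace $y$ by a
minimum-cost vertex of the polytope of vectors in $[0,1]^E$ that keep the
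fixed coordinates and satisfy
\begin{align}
 y(X)&\ge\lfloor x(X)\rfloor
   &&(X\in\{E,S_1,\ldots,S_s\}),\label{eq:floors}\\
 y(W_I)&=x(W_I)&&(I\text{ active}).\label{eq:active}
\end{align}
The previous vector belongs to this polytope, so the cost does not
increase.

We show that every round fixes a coordinate. Suppose instead that all
$f\ge1$ free coordinates are still fractional at the new vertex. Then we
can choose $f$ tight constraints among~\eqref{eq:floors}
and~\eqref{eq:active} whose restrictions to the free coordinates are
linearly independent.

Each active cell has more than $\tau_I$ free coordinates, while
Theorem~\ref{thm:cells}(b) gives
\[
 \sum_{I\text{ active}}\frac{|\{e\in W_I:e\text{ free}\}|}{\tau_I}
 \le\frac f2 .
\]
Hence fewer than $f/2$ gates are active.

Next consider the chosen constraints from~\eqref{eq:floors}. Give each
chosen source component its free coordinates. If the constraint for $E$
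is chosen, give it the free coordinates outside the chosen components.
These sets are disjoint, and they are nonempty by linear independence.
The sum of $y$ over each of them is an integer, so each has at least two
elements. Thus at most $f/2$ constraints of this kind are chosen. The
total is less than $f$, a contradiction.

After at most $n$ rounds, $y$ is the incidence vector of a set $P_0$
satisfying (a) and (b). When a gate $I$ is deactivated, we still have
$y(W_I)=x(W_I)$. Afterwards at most $\tau_I$ coordinates of its cell
change, each by less than one in total. So
$|P_0\cap W_I|<x(W_I)+\tau_I$ for every gate of size at most $d-1$,
including those never deactivated. Theorem~\ref{thm:cells}(a) now gives
$|P_0\cap H|<x(H)+\Delta$. Together with $|P_0|>x(E)-1$, this proves (c).

Each round solves a linear program with $n^{O(d)}$ constraints. Its data
come from $x$, $w$, and the fixed zeros and ones, so their encoding length
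does not grow from round to round.
\end{proof}

The repair step is the layering idea of~\cite{BFGL}, applied only
$\Delta$ times.

\begin{lemma}\label{lem:layers}
Let $P_0\subseteq C\subseteq E$. Starting with $P=P_0$, repeat $\Delta$
times the step of adding to $P$ a maximal independent subset of
$C\setminus P$. Then $|P\setminus P_0|\le d\Delta$, and every hyperplane
$H$ satisfies
\[
 |P\setminus H|\ge\min\{|C\setminus H|,\ |P_0\setminus H|+\Delta\}.
\]
\end{lemma}
\begin{proof}
Each step adds at most $d$ elements. If $C\setminus P$ is not contained in
the flat $H$, then neither is a maximal independent subset of it. Thus
each step increases $|P\setminus H|$ unless $P$ already contains
$C\setminus H$.
\end{proof}

\subsection{Algorithm and guarantee}
\begin{algorithm}[Cell rounding]\label{alg:cells}
\leavevmode
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Solve~\eqref{eq:lp}. Report infeasibility if it has no solution.
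\item Round an optimal solution to a set $P_0$ by Lemma~\ref{lem:round}.
\item Extend $P_0$ to $P$ by Lemma~\ref{lem:layers} with $C=E$, and return
both sets.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:additive}
Let the state digraph have deficiency $d\ge1$, let all locations be
vulnerable, and let $k\ge0$ and the nonnegative costs be arbitrary. In
$n^{O(d)}\poly(\ell)$ time, Algorithm~\ref{alg:cells} either certifies
infeasibility or returns $P_0\subseteq P$ such that $P$ is $k$-robust,
\[
 w(P_0)\le\OPT,\qquad |P\setminus P_0|\le d\Delta .
\]
If $k\ge\Delta$, then $P_0$ is itself $(k-\Delta)$-robust. For unit costs,
\[
 |P|\le\OPT+d\,(5^{d-1}+1).
\]
\end{theorem}
\begin{proof}
Suppose that~\eqref{eq:lp} is feasible. Its value is at most $\OPT$, so
$w(P_0)\le\OPT$. Lemma~\ref{lem:round} gives $|P_0\cap S_i|\ge k+1$ and
$|P_0\setminus H|>k-\Delta$. By integrality,
$|P_0\setminus H|\ge k+1-\Delta$. Feasibility also implies
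$|E\setminus H|\ge k+1$, so Lemma~\ref{lem:layers} yields
$|P\setminus H|\ge k+1$. Both robustness claims follow from
Proposition~\ref{prop:control}.
\end{proof}

The next example shows that the linkage structure is needed. It uses a
construction from Alon's lower bound for planar
$\varepsilon$-nets~\cite{Alon}.

\begin{example}[Rational matroids of rank three]\label{ex:grid}
Let $m$ be even and $t\ge2$. Project the grid $\{1,\ldots,m\}^t$ into the
rational plane without merging points or creating new collinear triples.
The affine matroid of the image has rank three, and each of its lines has
at most $m$ points. Take unit costs, no source constraints, and
$k+1=(m^t-m)/2$. The constant vector $1/2$ is feasible
for~\eqref{eq:lp} and has value $m^t/2$.

Every integral solution contains at least a quarter of the grid. By the
density Hales--Jewett theorem~\cite{FK}, it contains $m$ collinear points
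once $t$ is large enough. Its size is then at least
$k+1+m=m^t/2+m/2$. The additive gap is therefore unbounded in rank three.
\end{example}

\subsection{Arbitrary costs and mixed failures}
\begin{corollary}\label{cor:ptas}
Let $d\ge1$, let all locations be vulnerable, and let
$0<\varepsilon\le1$. For arbitrary $k$ and nonnegative costs, one can find
a $k$-robust placement of cost at most $(1+\varepsilon)\OPT$, or certify
infeasibility, in $n^{O(d\Delta/\varepsilon)}\poly(\ell)$ time.
\end{corollary}
\begin{proof}
Put $g=\lceil d\Delta/\varepsilon\rceil$ and test every placement with at
most $g$ actuators. In addition, for each set $Z$ of $g$ states, let $C$
consist of $Z$ and all states of cost at most $\min_{z\in Z}w_z$. Solve
\eqref{eq:lp} with $x=1$ on $Z$ and $x=0$ outside $C$. If it is feasible,
round the solution and apply Lemma~\ref{lem:layers} inside $C$. The
result is $k$-robust, as in Theorem~\ref{thm:additive}. Return the
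cheapest robust placement found.

Suppose that an optimum has more than $g$ actuators, and let $Z$ consist
of its $g$ most expensive ones. Then the restricted program has value at
most $\OPT$. The rounded set contains $Z$, so each of the at most
$d\Delta$ later additions costs at most $w(Z)/g\le\OPT/g$.
\end{proof}

\begin{corollary}\label{cor:mixed}
For $d\ge1$, unit costs, and arbitrary $k$ and $V$, one can find a
$k$-robust placement of size at most $\OPT+d(\Delta+2)$, or certify
infeasibility, in $n^{O(d)}$ time.
\end{corollary}
\begin{proof}
Call a source component \emph{exposed} if it has no safe state. For each
set $Z$ of at most $d$ safe states, consider~\eqref{eq:lp} with $x=0$
outside $V$. Keep only the constraints of exposed components and of
hyperplanes containing $Z$. If this program is feasible, round its
optimum and apply Lemma~\ref{lem:layers} with $C=V$. Then add $Z$ and one
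safe state from each component that is not exposed. The result is
$k$-robust by Proposition~\ref{prop:control}. Return the smallest result,
or report infeasibility if there is none.

Let $P^*$ be optimal, and let $Z$ be a maximal independent subset of
$P^*\setminus V$. By~\cite[Lemma~4.1]{WD}, $P^*$ has a subset $X$ of size
at most $(k+1)d$ that spans after every permitted failure. Let $P'$
consist of $X\cap V$ and the members of $P^*$ in exposed components. A
hyperplane containing $Z$ contains all safe members of $X$, so its
complement has at least $k+1$ members of $X\cap V$. Hence $P'$ is feasible
for the program belonging to $Z$.

A component that is not exposed either contains a member of
$P^*\setminus P'$ or contains at least $k+1$ members of $X$. The second
alternative holds for at most $d$ components. Thus $|P'|$ plus the number
of components that are not exposed is at most $\OPT+d$. The set $Z$ and
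the layers contribute at most $d+d\Delta$ more.
\end{proof}

\section{Exact optimization at fixed deficiency}\label{sec:exact}
In this section and the next, all locations are vulnerable and $k$ is
part of the input. We first determine when the additive error can be
zero. The threshold is the one found in~\cite{BFGL} for rational
matroids.

\begin{theorem}\label{thm:threshold}
For $d\le2$, a minimum-cost $k$-robust placement can be found, or
infeasibility certified, in polynomial time. For every fixed $d\ge3$, the
problem is NP-hard, even for unit costs on connected bidirected networks.
\end{theorem}
\begin{proof}
For $d=0$ only the source constraints are present. Let $E_1$ be the set
of nonloops. For $d=1$ there is one further constraint,
$|P\cap E_1|\ge k+1$. For $d=2$, each hyperplane consists of the loops and
one parallel class. The hyperplane constraints then hold exactly when,
for some $h\in\{0,\ldots,n\}$,
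\[
 |P\cap E_1|\ge k+1+h,\qquad
 |P\cap\Pi|\le h\quad\text{for every parallel class }\Pi .
\]
Try every $h$. In each case the constrained sets form two laminar
families, one of them consisting of the source components. The incidence
matrix of two laminar families is totally unimodular~\cite{Schrijver}, so
linear programming finds an integral optimum.

For $d\ge3$ we reduce from \textsc{Vertex Cover}. Let $G$ be a simple
graph with at least one edge, and let $c\le|V(G)|$ be the target size.
The hubs are the vertices of $G$ and $d-3$ private hubs for each edge.
Each edge $e$ is an item, whose hub set $\Omega_e$ consists of its two
ends and its private hubs. Put $k=|U|-c-d\ge0$.

By Lemma~\ref{lem:hub}(a), we may restrict placements to $U$. Choosing $R$
inside the placement shows that a $k$-robust placement has at least $k+d$
elements. A set $P\subseteq U$ of exactly this size is $k$-robust if and
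only if every set $R\cup\cA[R]$ with $|R|\le d-1$ contains at most $d-1$ of
its elements. Now $\cA[R]$ is empty unless $R=\Omega_e$ for some edge $e$,
in which case $\cA[R]=\{e\}$. So $P$ is $k$-robust exactly when the $c$
states of $U\setminus P$ meet every set $\Omega_e\cup\{e\}$.

In such a hitting set, an item or a private hub can be replaced by an end
of its edge. Conversely, a vertex cover of size at most $c$ can be padded
to size $c$. Hence a $k$-robust placement of size $k+d$ exists if and only
if $G$ has a vertex cover of size at most $c$.
\end{proof}

Our algorithm decides feasibility, and this alone accounts for its
running time. The reduction below follows the usual encoding of cliques
in hardness proofs for matroid girth; compare~\cite{PRS}.

\begin{proposition}\label{prop:eth}
Assuming ETH, for no computable function $f$ can the existence of a
$k$-robust placement be decided in $f(d)n^{o(d)}$ time, even on connected
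bidirected networks.
\end{proposition}
\begin{proof}
Under ETH, the existence of a clique of size $c$ in a graph $G$ cannot be
decided in $f(c)|V(G)|^{o(c)}$ time~\cite{CHKX}. We may assume that
$c\ge2$ and that $G$ has at least $\binom c2$ edges. Put $d=c+1$. Take the
vertices as hubs and the edges as items, each with its two ends as hub
set. Set $k=|\cA|+|\Omega|-\binom c2+1$. Robustness is preserved by adding
actuators, and connectors do not affect it. By Lemma~\ref{lem:hub}(c), the
instance is therefore feasible exactly when $\lambda(\cA)<\binom c2$, that
is, when $G$ has no clique of size $c$.
\end{proof}

\section{The additive error must be exponential}\label{sec:gap}
To magnify the error, we replace each yes-or-no decision by a large block
of items. A full block should put the same load on each of its test
hyperplanes. A partly selected block should overload one of them, so
that the solution cannot imitate a fractional decision.

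\subsection{A block that resists fractional selection}
Let $J=\{1,\ldots,128\}$ and $t\ge1$. A \emph{box} is a product
$\sigma_1\times\cdots\times\sigma_t$ of $64$-element subsets of $J$. Put
\[
 N=128^t,\qquad L=64^t ,
\]
so that $J^t$ has $N$ points and each box has $L$ points.

\begin{lemma}\label{lem:block}
If $Y\subseteq J^t$ has $pN$ points, then some box contains at least
$pL+2^tp(1-p)$ points of $Y$.
\end{lemma}
\begin{proof}
We first show that, for $z\in\mathbb R^J$ and a uniformly random
$64$-element set $\sigma\subseteq J$,
\begin{equation}\label{eq:expand}
 \Ex|z(\sigma)|\ge2\cdot\frac1{128}\sum_{j\in J}|z_j| .
\end{equation}
Let $\bar z$ be the mean of the entries, and put
$\delta=\frac1{128}\sum_j|z_j-\bar z|$. Generate $\sigma$ by splitting $J$
into $64$ random pairs and taking a random member of each pair. Then
\[
 z(\sigma)=64\bar z+\frac12\sum_{i=1}^{64}\epsilon_ic_i ,
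\]
where $c_i$ is the difference of the two entries in pair $i$ and the
$\epsilon_i$ are independent uniform signs. Given the pairing, the last
sum is symmetric about zero. Hence $\Ex|z(\sigma)|$ is at least
$64|\bar z|$ and at least $\frac12\Ex|\sum_i\epsilon_ic_i|$.

For a fixed pairing, Khintchine's inequality and the Cauchy--Schwarz
inequality give
\[
 \Ex_\epsilon\Bigl|\sum_i\epsilon_ic_i\Bigr|
 \ge\frac1{\sqrt3}\Bigl(\sum_ic_i^2\Bigr)^{1/2}
 \ge\frac1{8\sqrt3}\sum_i|c_i| .
\]
The mean of $|z_j-z_{j'}|$ over distinct indices is at least its mean over
all pairs of indices, which is at least $\delta$ by convexity. Thus
$\Ex|c_i|\ge\delta$, and $\Ex|z(\sigma)|\ge4\delta/\sqrt3$. We conclude
that
\[
 \frac1{128}\sum_j|z_j|\le\delta+|\bar z|
 \le\Bigl(\frac{\sqrt3}4+\frac1{64}\Bigr)\Ex|z(\sigma)|
 \le\frac12\,\Ex|z(\sigma)| ,
\]
which is~\eqref{eq:expand}.

Now let $\varphi=\mathbf 1_Y-p$ on $J^t$. The mean of $|\varphi|$ is
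$2p(1-p)$. Sum $\varphi$ over independent random sets
$\sigma_1,\ldots,\sigma_t$, one coordinate at a time.
By~\eqref{eq:expand}, applied with the other coordinates and the earlier
sets held fixed, each summation at least doubles the mean absolute value.
The final sum is
$\Phi=|Y\cap(\sigma_1\times\cdots\times\sigma_t)|-pL$, so
$\Ex|\Phi|\ge2^{t+1}p(1-p)$. Since $\Ex\Phi=0$, the positive part of
$\Phi$ has expectation at least $2^tp(1-p)$. Some box attains at least
this value.
\end{proof}

\subsection{Reduction from gap satisfiability}
We use the following consequence of H\aa stad's theorem~\cite{Hastad}. For
formulas with $q$ clauses of three literals each, it is NP-hard to
distinguish the satisfiable ones from those in which every assignment
satisfies at most $0.9q$ clauses.

\begin{theorem}\label{thm:gap}
For every sufficiently large fixed $d$, it is NP-hard to find a $k$-robust
placement of size at most $\OPT+2^{d/200}$. This holds for feasible
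unit-cost instances on connected bidirected networks of deficiency $d$
with all locations vulnerable. Unconditionally, some such instances have
$\OPT$ exceeding the value of~\eqref{eq:lp} by more than $2^{d/200}$.
\end{theorem}
\begin{proof}
Put $t=\lfloor(d-2)/192\rfloor$ and $\gamma=2^t/40$, and assume $t\ge1$.
Given a formula, let $G$ have one vertex for each of the $3q$ literal
occurrences. The three occurrences in a clause form a triangle, and
complementary occurrences are joined by a \emph{conflict edge}. The
independence number of $G$ is the maximum number of simultaneously
satisfiable clauses.

\paragraph{Construction.}
Each vertex $u$ of $G$ receives hubs $(u,i,j)$ for $1\le i\le t$ and
$j\in J$. It also receives a \emph{block} of $N$ items, one for each
$y\in J^t$, with hub set $\{(u,i,y_i):1\le i\le t\}$. A box for $u$
corresponds to the $64t$ hubs $(u,i,j)$ with $j\in\sigma_i$. The block
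items whose hub sets lie among these hubs are exactly the points of the
box.

A \emph{test} consists of a clause triangle or a conflict edge, together
with one box for each of its vertices. It uses at most $192t\le d-2$
hubs. Put $b=3qN$, the total number of block items. Make $2b+1$ copies of
every test, and pad each copy with private hubs to a set of exactly $d-1$
hubs. Call these sets \emph{checks}, and let $m$ be their number. They are
distinct, since each has a private hub. For every check, add $b$
\emph{ballast} items whose hub set is that check. A set of $d-1$ hubs thus
supports $b$ ballast items if it is a check, and none otherwise.

Use the resulting hub network, with
\[
 k=|\Omega|+bm+qN-b-L .
\]
For fixed $d$, its size is polynomial in $q$.

\paragraph{Satisfiable formulas.}
Take an independent set of $q$ vertices of $G$. Let $Y$ consist of their
blocks and all ballast. A check meets at most one selected block, so it
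supports at most $b+L$ items of $Y$. Any other set of $d-1$ hubs supports
at most $b$. Hence $\lambda(Y)\le b+L$. Since $|Y|=bm+qN$,
Lemma~\ref{lem:hub}(c) shows that $Y\cup\Omega\cup B$ is $k$-robust, and
\begin{equation}\label{eq:yes}
 \OPT\le k+d+b+L .
\end{equation}

For an arbitrary formula, give weight $1/3$ to every block item and
weight $1$ to every other state of $U$. The total weight is again
$k+d+b+L$. The same count shows that each hyperplane has weight at most
$d-1+b+L$. Thus~\eqref{eq:lp} always has value at most $k+d+b+L$. In
particular, every constructed instance is feasible.

\paragraph{Small placements give large independent sets.}
Suppose that $P$ is $k$-robust and
\begin{equation}\label{eq:small}
 |P|\le k+1+b+L+\gamma .
\end{equation}
Put $Y=P\cap\cA$ and $\eta=\lambda(Y)-b-L$. Lemma~\ref{lem:hub}(b) gives
$\eta\le\gamma$, and clearly $\eta\ge-b-L$. Let $p_u$ be the fraction of
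the block of $u$ that lies in $Y$, and let $\beta$ be the number of
ballast items outside $Y$. The placement $Y\cup\Omega\cup B$ contains
$P\cap U$ and is therefore $k$-robust. By Lemma~\ref{lem:hub}(c),
\begin{equation}\label{eq:count}
 N\sum_up_u-\beta\ge qN+\eta .
\end{equation}
It follows that $\beta\le2qN+b+L\le2b$. Every test therefore has a copy
whose ballast lies entirely in $Y$. Consequently the boxes of any test
contain at most $L+\eta$ selected block items in total.

The boxes of a test can be chosen independently. Choose each one by
Lemma~\ref{lem:block}. For every clause triangle or conflict edge $K$,
this gives
\begin{equation}\label{eq:test}
 \sum_{u\in K}\bigl(Lp_u+2^tp_u(1-p_u)\bigr)\le L+\eta .
\end{equation}
Sum~\eqref{eq:test} over the $q$ clause triangles, and use
$\sum_up_u\ge q+\eta/N$ from~\eqref{eq:count}. The result is
\[
 0\le2^t\sum_up_u(1-p_u)\le\eta\,(q-L/N).
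\]
Since $L/N<1\le q$, we have $\eta\ge0$. Hence
\[
 \sum_up_u\ge q,\qquad
 \sum_up_u(1-p_u)\le\frac{q\gamma}{2^t}=\frac q{40}.
\]

Let $X=\{u:p_u>2/3\}$. By~\eqref{eq:test}, adjacent vertices satisfy
$p_u+p_v\le1+\gamma/L<4/3$, so $X$ is independent. Each $u\notin X$ has
$p_u\le3p_u(1-p_u)$. Therefore
\[
 |X|\ge\sum_{u\in X}p_u\ge q-\frac{3q}{40}>0.9q .
\]

\paragraph{The gap.}
If at most $0.9q$ clauses can be satisfied, no $k$-robust placement
satisfies~\eqref{eq:small}. Comparison with~\eqref{eq:yes} shows that an
algorithm with additive error at most $\gamma+1-d$ distinguishes the two
kinds of formulas. For all sufficiently large $d$,
\[
 \gamma+1-d=\frac{2^{\lfloor(d-2)/192\rfloor}}{40}+1-d\ge2^{d/200}.
\]
For the last assertion, use the formula consisting of all eight clauses
on three variables. Only seven of them can be satisfied, so
$\OPT>k+1+b+L+\gamma$, while~\eqref{eq:lp} has value at most $k+d+b+L$.
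\end{proof}

\section{Discussion and conclusion}
At fixed deficiency, with unit costs and all locations vulnerable, the
loss incurred by efficient computation is a bounded number of actuators.
That number is zero for $d\le2$. Unless $\mathrm P=\mathrm{NP}$, it is
positive from $d=3$ on and grows as $2^{\Theta(d)}$. The worst additive
gap of~\eqref{eq:lp} is $2^{\Theta(d)}$ without any complexity assumption.
Since $\OPT\ge k+1$, the approximation ratio of
Algorithm~\ref{alg:cells} tends to one as the failure budget grows.

The guarantee improves on plain layering once $k\ge\Delta$. For smaller
$k$, the exact algorithm of~\cite{WD} is already fixed-parameter
tractable in $d$. Sections~\ref{sec:cells} and~\ref{sec:algorithm} use
the state graph only through its linkage digraph and its disjoint source
components. Restricting the program and the layers to a set of admissible
locations therefore gives the same guarantee when only some states can be
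actuated.

We have not optimized the constants. The base of the exponential lies
between $2^{1/200}$ and $5$, and its value remains open, as does the best
additive error for $d=3$. Our results also do not cover arbitrary costs
combined with safe locations, where a source component may choose between
one safe actuator and $k+1$ vulnerable ones of very different total cost.

\end{document}
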